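# The Optimal Almost Sure Accuracy of Random Weighting for Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f_n(x)$ be a kernel estimator with bandwidth $h_n$, computed from $n$ independent observations with density $f$ on $\mathbb R^d$. Suppose that $f$ is bounded, is positive at $x$, and has a Taylor remainder of at most $L|u|^\beta$ there, with $\beta$ and $L$ known. We determine how accurately the law of $\sqrt{nh_n^d}\,(f_n(x)-f(x))$ can be approximated, almost surely and in Kolmogorov distance. The kernel is assumed to be bounded and to satisfy a moment condition and Cramér's condition. The bandwidth is regularly varying and lies in an explicit range. A random weighting scheme with Poisson weights has error at most $(1+o(1))\rho_n$ for an explicit sequence $\rho_n$, and no procedure can reduce the constant $1$ over the class. For the smoothness and bandwidths considered by Gao and Zhong, $\rho_n$ has order $(\log\log n/n)^{2/5}$, whereas their bound is no better than $n^{-1/4}$.

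**Keywords:** random weighting, kernel density estimation, almost sure convergence, exact constant, optimal recovery.

## 1. Introduction

Random weighting [1, 2] approximates the law of a statistic by attaching random weights to the observations. Gao and Zhong [3] applied it, with Dirichlet weights, to a kernel density estimator at a point. For a density with a bounded continuous second derivative, they used the bandwidth

$$h_n=\big(\sqrt{\log n}/n\big)^{1/(1+\lambda)},\qquad 0<\lambda\le1, \tag{1}$$

where $\lambda$ is a Lipschitz order of the density. Their almost sure bound on the Kolmogorov error is $o(M_n\sqrt{\log n/(nh_n)})$, with $M_n$ growing slowly. This is at best $n^{-1/4}$, up to logarithms.

More is known for the bootstrap. Singh [4] found its exact almost sure error for the sample mean. For kernel estimators, Hall [5] proposed resampling fewer observations at a larger bandwidth. Cao [6] obtained the rate $n^{-2/9}$ in probability for the smoothed bootstrap, with four derivatives and $h_n\asymp n^{-1/5}$. Coverage errors of studentized intervals were studied in [7, 8]. Kuffner, Lee and Young [9] optimized a large family of resampling schemes, allowing dependent data. Their best bounds have order $n^{-1/3}$ in probability, up to logarithms. These works do not identify the best almost sure error among all procedures.

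This paper finds that error, including its constant, under conditions (i)–(iii) below and for regularly varying bandwidths. The dimension, the smoothness and the order of the kernel are arbitrary. Under the hypotheses of [3], the new scheme has error $O((\log\log n/n)^{2/5})$ if the kernel satisfies Cramér's condition, and $O((nh_n)^{-1/2})$ otherwise. For compactly supported kernels of bounded variation we also compute the exact error of the scheme in [3], which shows that it cannot reach these rates.

Several ideas are borrowed. The larger resampling bandwidth comes from [5, 9]. The smoothness class and the kernels $W_q$ go back to Sacks and Ylvisaker [10]. Taking the midrange over a set compatible with the data is a device of optimal recovery; see Donoho [11]. Iterated logarithm lower bounds for parametric problems appear in [12, 13], and our reduction to a sequence of tests is of the type used by Duchi and Haque [13].

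## 2. Theorems

Let $X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$. We translate the point of interest to $0$ and reflect the kernel. Write $h=h_n$, $m=nh^d$, $\ell=\ell_n=\log\log n$, and

$$f_n(0)=\frac1m\sum_{i=1}^nK(X_i/h),\qquad G_{n,f}(y)=P_f\{\sqrt m\,(f_n(0)-f(0))\le y\}.$$

The mean and variance of $G_{n,f}$ are $b(f)$ and $v(f)$, where

$$b(p)=\sqrt m\int K(u)\{p(hu)-p(0)\}\,du,$$

$$v(p)=\int K^2(u)p(hu)\,du-h^d\Big(\int K(u)p(hu)\,du\Big)^2 .$$

Fix $\beta,L>0$, and let $\mathcal P$ be the space of polynomials of degree less than $\beta$. The class $\Sigma(\beta,L)$ consists of the bounded densities $f$ with $f(0)>0$ such that, for some $p_f\in\mathcal P$,

$$|f(u)-p_f(u)|\le L|u|^\beta\quad\text{in a neighbourhood of }0.$$

For $q\in\mathcal P$ put

$$W_q(u)=\operatorname{sgn}q(u)\,\big(|q(u)|-|u|^\beta\big)_+,\qquad \mathcal Q=\Big\{q\in\mathcal P:\int W_q^2\le1\Big\}.$$

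The function $q\mapsto\int W_q^2$ is finite, even and convex. It vanishes at $0$ and is unbounded on every ray from $0$. Hence $\mathcal Q$ is a compact, symmetric, convex neighbourhood of $0$. The functions $W_q$, $q\in\mathcal Q$, vanish outside a common ball, and

$$\int W_q\,q=1+\int|W_q(u)||u|^\beta du\qquad(q\in\partial\mathcal Q). \tag{2}$$

Set $a=f(0)$, $R=\int K^2$, $\sigma^2=aR$, $\mu=\int|u|^\beta|K(u)|\,du$, and

$$g=g_n=\Big(\frac{2a\ell}{L^2n}\Big)^{1/(2\beta+d)},\qquad w=Lg^\beta=\Big(\frac{2a\ell}{ng^d}\Big)^{1/2}.$$

With $\phi$ and $\Phi$ the standard normal density and distribution function, define

$$\rho_n=\max_{z\in\mathbb R,\ q\in\mathcal Q}\ \phi(z)\left\{\frac{z\,w\,q(0)}{2a}+\frac{w\,b\big(q(\cdot/g)\big)+L\mu\sqrt m\,h^\beta}{\sigma}\right\}. \tag{3}$$

This depends on $f$ only through $a$. Its three terms account for the unknown variance, the polynomial part of the bias, and the rest of the bias.

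Let $k$ be the least degree in $(0,\beta)$ at which $K$ has a nonzero moment, and let $k=\beta$ if there is none. We use the following conditions.

- (i) $K$ is bounded and Borel, $\int K=1$, and $\mu<\infty$.
- (ii) For some ball $B$ of volume $|B|$, we have $\limsup_{|s|\to\infty}\big|\int_Be^{\mathrm isK(u)}du\big|<|B|$.
- (iii) $nh^d/\log n\to\infty$ and $nh^{2k+d}(\ell/n)^{2(\beta-k)/(2\beta+d)}\to0$.

Condition (ii) is Cramér's condition. It holds whenever $K$ has a continuous nonzero gradient on some open set. Put $\tau=n^{-1/(2\beta+d)}$. Under (i) and (iii),

$$h=o(\tau),\qquad\tau=o(g),\qquad\rho_n\asymp g^\beta+\sqrt m\,h^kg^{\beta-k}\to0. \tag{4}$$

The approximation is constructed in three steps. Stars denote probabilities and moments conditional on the data.

*Compatible polynomials.* Let $\hat a$ be $n^{-1/2}$ times the number of observations in the ball of volume $n^{-1/2}$ centred at $0$, with $\hat a=1$ if there are none. Define $\hat g,\hat w$ by substituting $\hat a$ for $a$, and put

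$$D_n(p)=\sup_{q\in\partial\mathcal Q}\frac{\big|(n\hat g^d)^{-1}\sum_iW_q(X_i/\hat g)-\int W_q(u)p(\hat gu)\,du\big|}{\hat w\int W_q\,q},$$

$$\mathcal C_n=\Big\{p\in\mathcal P:D_n(p)\le\max\big(1+\ell^{-1/2},\ \min_{\mathcal P}D_n\big)\Big\}.$$

For $p,p'\in\mathcal P$ we can write $p-p'$ as a nonnegative multiple of $q(\cdot/\hat g)$ with $q\in\partial\mathcal Q$. Testing against this $W_q$ gives

$$p-p'=t\,\hat w\,q(\cdot/\hat g),\qquad0\le t\le D_n(p)+D_n(p'). \tag{5}$$

In particular, the convex function $D_n$ is coercive, so $\mathcal C_n$ is nonempty, compact and convex.

*Random weights.* Let $\hat p$ be the member of $\mathcal C_n$ whose coefficients have least Euclidean norm. Let $\tilde p$ be $\hat p$ with its values truncated to $[\hat a/2,2\hat a]$. Given the data, take independent Poisson weights $V_i$ with means

$$\nu_i=\Big(\frac h\tau\Big)^d\,\frac{\tilde p(hX_i/\tau)}{\tilde p(X_i)},$$

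and set

$$\hat H_n=\frac1m\sum_{i=1}^nV_iK(X_i/\tau),\qquad S^*=\frac{\hat H_n-E^*\hat H_n}{(\operatorname{Var}^*\hat H_n)^{1/2}}.$$

*Location and scale.* Define

$$\Theta(z)=\tfrac12\max_{p\in\mathcal C_n}\{b(p)+z\sqrt{v(p)}\}+\tfrac12\min_{p\in\mathcal C_n}\{b(p)+z\sqrt{v(p)}\},$$

$$\hat G_n(y)=P^*\{\Theta(S^*)\le y\}.$$

If $\operatorname{Var}^*\hat H_n=0$, or if $v$ is not positive on $\mathcal C_n$, set $\hat G_n=\Phi$.

**Theorem 1.** *Assume (i)–(iii). For every $f\in\Sigma(\beta,L)$,*

$$\|\hat G_n-G_{n,f}\|_\infty\le(1+o(1))\rho_n\quad a.s.$$

*If instead $f\in\Sigma(\beta,L')$ for some $L'>L$, the error is $O(\rho_n)$ a.s. Without (ii), both bounds hold with an additional term $O(m^{-1/2})$.*

**Theorem 2.** *Assume (i)–(iii), and let $h_n$ be regularly varying. For each $n$, let $\tilde G_n$ be any distribution function depending measurably on $X_1,\dots,X_n$. For every $\varepsilon>0$ there is $f\in\Sigma(\beta,L)$ such that*

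$$\limsup_{n\to\infty}\frac{\|\tilde G_n-G_{n,f}\|_\infty}{\rho_n}\ge1-\varepsilon\quad a.s.$$

For comparison, let $d=1$ and let $G_n^D$ be the approximation of [3]. It is the conditional distribution function of $\sqrt m\{h^{-1}\sum_iV_i^DK(X_i/h)-f_n(0)\}$, where $(V_1^D,\dots,V_n^D)$ is Dirichlet$(1,\dots,1)$.

**Theorem 3.** *Let $f(0)>0$ and let $f''$ be bounded. Let $K$ have bounded variation and compact support, with $\int K=1$ and $\int uK(u)\,du=0$. For the bandwidth (1),*

$$\limsup_{n\to\infty}\sqrt{\frac{nh_n}{\log\log n}}\ \|G_n^D-G_{n,f}\|_\infty=\frac1{2R}\Big(\frac{\int K^4}{\pi e\,f(0)}\Big)^{1/2}\quad a.s.$$

**Remark 1.** Under the hypotheses of [3] we have $d=1$ and $\beta=k=2$, and $f\in\Sigma(2,L)$ for every $L>|f''(0)|/2$. Here $b$ vanishes on $\mathcal P$, so $\Theta(S^*)$ is just a multiple of $S^*$. By symmetry and convexity, $\max_{\mathcal Q}q(0)$ is attained at a constant polynomial, and it equals $(15/16)^{2/5}$. If $h_n=O(n^{-9/25})$, as for every bandwidth (1), then

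$$\rho_n\sim\frac1{2\sqrt{2\pi e}}\Big(\frac L{f(0)^3}\Big)^{1/5}\Big(\frac{15\log\log n}{8n}\Big)^{2/5}.$$

Condition (iii) also permits a bias that is not negligible. For example, $d=1$, $\beta=4$, $k=2$ and $h_n\asymp n^{-1/5}$ give $\rho_n\asymp(\log\log n/n)^{2/9}$.

**Remark 2.** Without (ii), the term $m^{-1/2}$ can be unavoidable. Let $K$ be the indicator of the centred unit cube. Let $f$ equal $a$ on a centred cube of volume $1/4$, and $1-a/4$ on a disjoint set of volume $1$. The largest jump of $G_{n,f}$ has order $m^{-1/2}$ and is located in $m^{-1/2}\mathbb Z-\sqrt m\,a$.

If $a$ is uniform on $[1,2]$, its conditional law given $X_1,\dots,X_n$ has no atoms. Since $\tilde G_n$ has only countably many jumps, it is almost surely continuous at that location. Thus, for almost every $a$, its error is almost surely at least half the jump for all $n$.

## 3. Proofs of Theorems

We begin with four lemmas. In the first three, (i) and (iii) hold and $f$ is a fixed member of $\Sigma(\beta,L')$ for some $L'$. The quantities $g,w,\rho_n$ are always computed with $L$. Since $f$ is bounded, $|f(u)-p_f(u)|\le C|u|^\beta$ for all $u$.

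We use Bernstein's inequality in its maximal form. For independent centred summands bounded by $M$, with total variance at most $V$, some partial sum exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2V+2My/3)\}$.

**Lemma 1.** *Almost surely, $\hat g/g\to1$ and $D_n(p_f)=O(1)$. If $f\in\Sigma(\beta,L)$, then almost surely $D_n(p_f)\le1+\ell^{-1/2}$ for all large $n$.*

*Proof.* Bernstein's inequality and the Borel–Cantelli lemma give $\hat a=a+O(n^{-c})$ a.s., for some $c>0$. For large $n$,

$$\Big|\int W_q(u)(f-p_f)(\hat gu)\,du\Big|\le\frac{L'}L\,\hat w\int|W_q(u)||u|^\beta du .$$

Put $S_n(q,s)=\sum_{i\le n}\{W_q(X_i/s)-EW_q(X_i/s)\}$. By (2), it suffices to show that eventually

$$\sup_{q\in\partial\mathcal Q}|S_n(q,\hat g)|\le(1+\ell^{-1/2})(2\hat an\hat g^d\ell)^{1/2}. \tag{6}$$

Consider a block $N\le n\le(1+\kappa)N$, where $\kappa=1/\ell_N$, and put $y=(2aNg_N^d\ell_N)^{1/2}$. For large $N$ we have $|\hat g/g_N-1|\le2\kappa$ throughout the block, and the right side of (6) is $(1+\sqrt\kappa+O(\kappa))y$.

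Let $q\in\partial\mathcal Q$ and $|s-1|\le2\kappa$. The functions $W_q(\cdot/s)$ vanish outside a common ball and are Lipschitz in $(q,s)$ in supremum norm. Also $EW_q(X_1/(sg_N))^2=ag_N^d(1+O(\kappa))$. Taking maxima over the block, we obtain

$$P\Big\{\max_n|S_n(q,sg_N)|>(1+\sqrt\kappa/2)y\Big\}\le Ce^{-\ell_N-\sqrt{\ell_N}}.$$

For $r\ge0$, choose a net of mesh $\kappa2^{-r}$ in the set of pairs $(q,s)$. It needs at most $C(2^r\ell_N)^D$ points, where $D=1+\dim\mathcal P$. Link each point of level $r\ge1$ to a nearest point of level $r-1$. Along a link, the two functions of $X_i$ differ by at most $C\kappa2^{-r}1\{|X_i|\le Cg_N\}$. For a large constant $C'$, the corresponding increment of $S_n$ exceeds $C'\kappa r2^{-r}y$ somewhere in the block with probability at most $2e^{-2r\ell_N}$.

These thresholds sum to $O(\kappa y)$. Hence, outside an event of probability $C\ell_N^De^{-\ell_N-\sqrt{\ell_N}}$,

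$$\max_n\sup_{q,s}|S_n(q,sg_N)|\le(1+\sqrt\kappa/2+O(\kappa))y.$$

The interval $[e^j,e^{j+1}]$ is covered by $O(\log j)$ blocks, and $\sum_j(\log j)^{D+1}j^{-1}e^{-\sqrt{\log j}}<\infty$. The Borel–Cantelli lemma gives (6). ∎

Since $\rho_n$ can be smaller than every power of $m^{-1/2}$, we compare characteristic functions directly instead of using an Edgeworth expansion. Put

$$e_3(y)=e^{\mathrm iy}-1-\mathrm iy+\frac{y^2}2,\qquad\Psi(s)=\int e_3(sK(u))f(hu)\,du,\qquad\epsilon_n=w\sqrt{\log n}+h^d .$$

Then $|\Psi(s)|\le C|s|^3$ and $|\Psi'(s)|\le Cs^2$. By (iii), $\epsilon_n\to0$ and $\epsilon_n/\sqrt m=o(w)$.

Call a sequence of distribution functions *regular* if its means are $b_n=b(f)+O(\rho_n)$, its variances are $v_n=v(f)+O(w)$, and its characteristic functions satisfy

$$\chi_n(t)=\exp\Big\{\mathrm ib_nt-\frac{v_nt^2}2+m\Psi\Big(\frac t{\sqrt m}\Big)+O\Big(\frac{\epsilon_n|t|^3}{\sqrt m}\Big)\Big\}\quad\text{uniformly for }|t|\le\sqrt m, \tag{7}$$

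$$\sup_{c\sqrt m\le|t|\le n}|\chi_n(t)|=O(n^{-2})\quad\text{for every }c>0. \tag{8}$$

This definition and the next two lemmas also apply along subsequences.

**Lemma 2.** *For two regular sequences $F_n$ and $F_n'$, uniformly in $z$,*

$$(F_n-F_n')(b(f)+\sigma z)=-\phi(z)\Big\{\frac{b_n-b_n'}\sigma+\frac{z(v_n-v_n')}{2\sigma^2}\Big\}+o(\rho_n).$$

*Without (8), this holds with an additional term $O(m^{-1/2})$.*

*Proof.* Translate both laws by $-b(f)$, so that their means are $O(\rho_n)$. As a function of $\sigma z$, the asserted main term has Fourier–Stieltjes transform

$$M(t)=\{\mathrm i(b_n-b_n')t-(v_n-v_n')t^2/2\}e^{-\sigma^2t^2/2}.$$

Note that $v(f)\to\sigma^2$. For small $c$ and $|t|\le c\sqrt m$, both exponents in (7) have real part at most $-\sigma^2t^2/4$. Both tend pointwise to $-\sigma^2t^2/2$, and their difference is

$$\mathrm i(b_n-b_n')t-(v_n-v_n')t^2/2+o(\rho_n)|t|^3 .$$

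Thus $|\chi_n-\chi_n'-M|/(\rho_n|t|)$ tends to zero pointwise, and on this range it is at most $C(1+t^2)e^{-\sigma^2t^2/4}$. Take $T=n$ if (8) holds, and $T=c\sqrt m$ otherwise. Then

$$\int_{-T}^T|\chi_n-\chi_n'-M|\frac{dt}{|t|}=o(\rho_n),\qquad\int_{-T}^T(|\chi_n|+|\chi_n'|)\,dt=O(1).$$

Let $U$ have density proportional to $(\sin(u/4)/u)^4$. Then $E|U|<\infty$, and the characteristic function of $U$ vanishes outside $[-1,1]$. Fourier inversion proves the assertion after convolution with the law of $U/T$.

By Esseen's concentration inequality [14, Chapter 1], every interval of length $1/T$ has $F_n$-mass at most $CT^{-1}\int_{-T}^T|\chi_n|=O(1/T)$. The convolution therefore changes $F_n$ by $O(1/T)$. The same holds for $F_n'$, and for the main term because it is Lipschitz. Finally, $1/n=o(\rho_n)$. ∎

**Lemma 3.** *Assume (ii).*

*(a) Let $f^{(n)}$ be densities with $|f^{(n)}(hu)-f(hu)|\le Cw(1+|u|^\beta)$ and $b(f^{(n)})=b(f)+O(\rho_n)$. Then $G_{n,f^{(n)}}$ is regular.*

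*(b) Almost surely, the conditional laws of $b_n+s_nS^*$ are regular for all sequences with $b_n=b(f)+O(\rho_n)$, $s_n>0$ and $s_n^2=v(f)+O(w)$.*

*Condition (ii) is needed only for (8).*

*Proof.* We use the standard consequence of (ii) that $\sup_{|s|\ge c}|\int_Be^{\mathrm isK}|<|B|$ for every $c>0$.

(a) Under $f^{(n)}$, the characteristic function of $K(X_1/h)$ is

$$\xi(s)=1+h^d\int(e^{\mathrm isK(u)}-1)f^{(n)}(hu)\,du.$$

For $|s|\le1$, the integral and its first three derivatives are bounded. Consequently $(\log\xi)'''=h^d\{\Psi'''+O(w+h^d)\}$, and Taylor's formula for $n\log\xi(t/\sqrt m)$ gives (7). For $|s|\ge c$ and large $n$,

$$1-|\xi(s)|=\min_{y}E\{1-\cos(sK(X_1/h)-y)\}\ge\frac{ah^d}2\Big(|B|-\Big|\int_Be^{\mathrm isK}\Big|\Big)\ge c'h^d.$$

So $|\xi(s)|^n\le e^{-c'm}$, and (8) follows from (iii).

(b) Put $\Lambda(F)=m^{-1}\sum_i\nu_iF(X_i/\tau)$. We first show that, almost surely,

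$$\Lambda(F)=\int F(u)f(hu)\,du+O(\epsilon_n) \tag{9}$$

uniformly over the functions $K^2$, $K^3e^{\mathrm isK}$ and $(1-\cos sK)1_B$, with $|s|\le n$. All of these are bounded in modulus by a fixed multiple of $F_0=|K|+1_B$.

Let $\tilde f$ be $f$ with its values truncated to $[a/2,2a]$, and let $\omega(y)=\min(1,w+|y|^\beta)$. Lemma 1 and (5) give $|\hat p(y)-p_f(y)|\le C(w+|y|^\beta)$. Hence $\tilde p$, $\tilde f$ and $f$ differ from one another by $O(\omega)$. Since $h\le\tau$ for large $n$,

$$\Lambda(F)=\frac1{n\tau^d}\sum_iF(X_i/\tau)\frac{\tilde f(hX_i/\tau)}{\tilde f(X_i)}+O\Big(\frac1{n\tau^d}\sum_iF_0(X_i/\tau)\,\omega(X_i)\Big).$$

The two normalized sums have means $\int F(u)f(hu)\,du+O(w)$ and $O(w)$. Their summands are independent and bounded, with variance $O(\tau^d)$. By Bernstein's inequality, each deviates from its mean by at most $C\tau^\beta\sqrt{\log n}$, except with probability $O(n^{-5})$. Apply this on a grid in $s$ of mesh $n^{-2}$, and note that the Lipschitz constants in $s$ are $O(n)$. This proves (9).

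Now $s_nS^*=\gamma m^{-1/2}\sum_i(V_i-\nu_i)K(X_i/\tau)$, where $\gamma=s_n/\sqrt{\Lambda(K^2)}=1+O(\epsilon_n)$. With $s=\gamma t/\sqrt m$, the Poisson law of the weights gives

$$\chi_n(t)=\exp\{\mathrm ib_nt-s_n^2t^2/2+m\Lambda(e_3(sK))\}.$$

Integrating (9) for $K^3e^{\mathrm isK}$ three times in $s$ yields $\Lambda(e_3(sK))=\Psi(s)+O(\epsilon_n|s|^3)$. The bound on $\Psi'$ then gives (7). Finally, for $c\sqrt m\le|t|\le n$,

$$|\chi_n(t)|\le\exp\{-m\Lambda((1-\cos sK)1_B)\}\le e^{-c'm}$$

by (9) and (ii). This gives (8). ∎

**Lemma 4** ([15]; see also [16]). *Let $d=1$, and let $f$ be continuous and positive near $0$. Let $F$ have bounded variation, compact support and positive integral. If $h_n\downarrow0$, $nh_n\uparrow\infty$ and $nh_n/\ell_n\to\infty$, then*

$$\limsup_{n\to\infty}\,(2m\ell)^{-1/2}\Big|\sum_{i\le n}\{F(X_i/h)-EF(X_i/h)\}\Big|=\Big(a\int F^2\Big)^{1/2}\quad a.s.$$

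**Proof of Theorem 1.** Work on the event of probability one given by Lemmas 1 and 3. By (5), any $p,p'\in\mathcal C_n\cup\{p_f\}$ satisfy $p-p'=O(w)\,q(\cdot/g)$ for some $q\in\mathcal Q$. Since $h=o(g)$, it follows that, uniformly in such $p,p'$,

$$b(p)-b(p')=O(\rho_n),\qquad\sqrt{v(p)}-\sqrt{v(p')}=\frac\sigma{2a}(p-p')(0)+o(w). \tag{10}$$

The Taylor bound and $\mu<\infty$ give

$$|b(f)-b(p_f)|\le(L'\mu+o(1))\sqrt m\,h^\beta,\qquad v(f)-v(p_f)=O(h^\beta)=o(w). \tag{11}$$

For large $n$, the map $\Theta$ is thus an increasing bijection of $\mathbb R$.

Take any real sequence $z_n$. Averaging over a maximizer and a minimizer, we can write $\Theta(z_n)=b_n+s_nz_n$ with $b_n,s_n$ as in Lemma 3(b). Moreover,

$$\hat G_n(\Theta(z_n))=P^*(S^*\le z_n)=P^*\{b_n+s_nS^*\le\Theta(z_n)\}.$$

Apply Lemma 2 to the law of $b_n+s_nS^*$ and to $G_{n,f}$, noting that $\{\Theta(z_n)-b(f)\}/\sigma=(1+o(1))z_n+o(1)$. Since $z_n$ was arbitrary,

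$$\|\hat G_n-G_{n,f}\|_\infty=\sup_z\frac{\phi(z)}\sigma\big|\Theta(z)-b(f)-z\sqrt{v(f)}\big|+o(\rho_n). \tag{12}$$

By (10) and (11), this is $O(\rho_n)$.

Now let $f\in\Sigma(\beta,L)$. For large $n$, Lemma 1 shows that $p_f\in\mathcal C_n$ and that $D_n\le1+\ell^{-1/2}$ on $\mathcal C_n$. Dilation by $\hat g/g$ tends to the identity on $\mathcal P$. Hence (5) shows that every difference of two members of $\mathcal C_n$ has the form $(2+o(1))w\,q(\cdot/g)$ with $q\in\mathcal Q$.

A midrange differs from each value by at most half the range. Therefore, by (10),

$$\frac{|\Theta(z)-b(p_f)-z\sqrt{v(p_f)}|}\sigma\le(1+o(1))\max_{q\in\mathcal Q}\Big\{\frac{zwq(0)}{2a}+\frac{w\,b(q(\cdot/g))}\sigma\Big\}+o(w)|z|.$$

Insert this and (11), with $L'=L$, into (12). By (3), the resulting bound is $(1+o(1))\rho_n$. Without (ii), Lemma 2 adds $O(m^{-1/2})$ to (12), and nothing else changes. ∎

**Proof of Theorem 2.** We encode infinitely many signs in one density. An error below $(1-\varepsilon)\rho_n$ at a suitable sample size would reveal the corresponding sign. We then show that infinitely many signs must be guessed wrongly.

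*Step 1: two perturbations.* Fix a small $\eta>0$ and put $\vartheta=1-\sqrt\eta$. On the ball $|u|\le1/\eta$ define, for $q\in\mathcal Q$,

$$\psi_q(u)=q(u)1\{|u|\le\eta\}+W_q(u)1\{|u|>\eta\},\qquad\zeta(u)=|u|^\beta\operatorname{sgn}K(u)\,1\{|u|>\eta\}.$$

On the annulus $1/\eta<|u|\le2/\eta$, give each function the constant value that makes its integral zero. Set both functions to zero elsewhere.

The constant is $O(\eta^d)$ for $\psi_q$, and at most $\eta^{-\beta}$ in modulus for $\zeta$. Thus $\int\psi_q^2\le1+O(\eta)$ uniformly in $q$, and $\int K\zeta\to\mu$ as $\eta\to0$. For small $\eta$, both $r=\psi_q-q$ and $r=\zeta$ satisfy

$$|r(u)|\le|u|^\beta\min(1,C_\eta|u|^{-c})\,1\{|u|>\eta\},\qquad c=\beta+1-\lceil\beta\rceil>0. \tag{13}$$

*Step 2: separated scales.* Fix a large $j_0$. We choose sample sizes $n_j$, $j\ge j_0$, recursively. Write $\bar g_j,\bar w_j,\bar h_j$ for $g,w,h$ evaluated at $n=n_j$ and $a=1$, and call $\bar g_j$ and $\bar h_j$ the scales of stage $j$. Take $n_j=\lceil e^t\rceil$, where $t\ge j_0$ is the least integer for which both new scales differ from every earlier scale by a factor of at least $j$.

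Both $g_n$ and $h_n$ are regularly varying with negative index. Each earlier scale therefore excludes $O(\log j)$ values of $t$, so $\log n_j=O(j\log j)$. The excluded sets increase with $j$ and contain the values already used, so $n_j$ increases and $\bar g_{j-1}/\bar g_j\ge j$. Consequently

$$\ell_{n_j}\le(1+o(1))\log j,\qquad n_j/n_{j-1}\ge j. \tag{14}$$

Also $\bar h_j/\bar g_j\to0$. When all scales are listed in decreasing order, the ratio of each to its predecessor thus tends to zero.

*Step 3: the densities.* Let $(z_j,q_j)$ attain the maximum in (3) for $n=n_j$ and $a=1$. For signs $\theta_j=\pm1$, put

$$\delta_j(u)=\vartheta\bar w_j\psi_{q_j}(u/\bar g_j)+\vartheta L\bar h_j^\beta\zeta(u/\bar h_j),\qquad f_\theta=1_{[-1/2,1/2]^d}+\sum_{j\ge j_0}\theta_j\delta_j.$$

For large $j_0$, all $\delta_j$ are supported in the cube and $\sum_j\|\delta_j\|_\infty\le\eta$. So $f_\theta$ is a density.

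Call $\vartheta\bar w_jq_j(\cdot/\bar g_j)$ the polynomial part of $\delta_j$. Its coefficients are $O(\bar g_j^c)$, which is summable. By (13), the moduli of the remainders sum to at most

$$\vartheta L|u|^\beta\sum_{s<|u|/\eta}\min\{1,C_\eta(s/|u|)^c\}, \tag{15}$$

where $s$ runs over all scales. The sum is bounded uniformly in $u$. As $u\to0$, the largest scale in it contributes at most $1$, and the others together contribute $o(1)$. Hence $f_\theta\in\Sigma(\beta,L)$.

*Step 4: a wrong guess forces a large error.* Fix $\theta$, let $n=n_j$ and $a=f_\theta(0)$, and let $f_{\theta,j}$ be the density that retains only the stages before $j$.

The polynomial part of $f_\theta-f_{\theta,j}$ is $\theta_j\vartheta\bar w_jq_j'(\cdot/\bar g_j)$, where $q_j'-q_j\to0$ in $\mathcal P$. By (13) and (15), the remainder $r_j$ satisfies $|r_j(u)|\le C|u|^\beta$. By the separation of scales, for each fixed $u$,

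$$h^{-\beta}r_j(hu)-\theta_j\vartheta L\zeta(u)\to0.$$

Dominated convergence now gives

$$b(f_\theta)-b(f_{\theta,j})=\theta_j\vartheta\Big\{\bar w_jb(q_j(\cdot/\bar g_j))+L\sqrt m\,h^\beta\int K\zeta\Big\}+o(\rho_n),$$

$$v(f_\theta)-v(f_{\theta,j})=\theta_j\vartheta R\,\bar w_jq_j(0)+o(w).$$

Lemma 3(a) applies with $f=f_\theta$ and $f^{(n_j)}=f_{\theta,j}$. Put $y_j=b(f_{\theta,j})+\sqrt R\,z_j$ and $z=z_j/\sqrt a$, so that $y_j=b(f_\theta)+\sigma z+o(1)$. By Lemma 2, the quantity $\theta_j\{G_{n,f_{\theta,j}}(y_j)-G_{n,f_\theta}(y_j)\}$ equals

$$\vartheta\phi(z)\Big\{\frac{z\bar w_jq_j(0)}{2a}+\frac{\bar w_jb(q_j(\cdot/\bar g_j))+L\sqrt m\,h^\beta\int K\zeta}\sigma\Big\}+o(\rho_n).$$

If $\vartheta=a=1$ and $\int K\zeta=\mu$, the main term is exactly (3). These three equalities hold in the limit $\eta\to0$. The quantities $\bar w_jq_j(0)$, $\bar w_jb(q_j(\cdot/\bar g_j))$ and $\sqrt m\,h^\beta$ are $O(\rho_n)$, with constants independent of $\eta$. Also, the ratio of (3) at $a$ to (3) at $1$ tends to one as $a\to1$, uniformly in $n$. We may therefore fix $\eta$ so that, for every $\theta$ and all large $j$,

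$$\theta_j\{G_{n_j,f_{\theta,j}}(y_j)-G_{n_j,f_\theta}(y_j)\}\ge(1-\varepsilon)\rho_{n_j}.$$

Define $\hat\theta_j=1$ if $\tilde G_{n_j}(y_j)\le G_{n_j,f_{\theta,j}}(y_j)$, and $\hat\theta_j=-1$ otherwise. This guess depends only on $X_1,\dots,X_{n_j}$ and the earlier signs. For large $j$,

$$\hat\theta_j\ne\theta_j\quad\Longrightarrow\quad\|\tilde G_{n_j}-G_{n_j,f_\theta}\|_\infty\ge(1-\varepsilon)\rho_{n_j}. \tag{16}$$

*Step 5: wrong guesses occur infinitely often.* Fix all signs except $\theta_j$, and write $f_\pm=f_\circ\pm\delta_j$ for the two resulting densities. The estimates below are uniform in the fixed signs. Again let $n=n_j$. The $\zeta$ term of $\delta_j$ has squared $L^2$ norm $O(h^{2\beta+d})=o(1/n)$. For small $\eta$ and large $j$, therefore,

$$I:=\int\frac{\delta_j^2}{f_\circ}\le\vartheta^2(1+O(\eta))\frac{2\ell}n\le\frac{2\vartheta\ell}n .$$

The Hellinger affinity is $\alpha=\int\sqrt{f_+f_-}=1-(\tfrac12+o(1))I$. Let $Q$ be the law of $n$ independent observations with density $\sqrt{f_+f_-}/\alpha$, and let $Z=\sum_{i\le n}\log(f_+/f_-)(X_i)$. Since $\int\delta_j=0$, Taylor expansion gives $E_QZ=O(n\bar w_jI)=o(1)$ and $\operatorname{Var}_QZ=O(\ell)$. By Jensen's inequality and (14), for large $j$,

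$$\int\min(f_+^{\otimes n},f_-^{\otimes n})=\alpha^nE_Qe^{-|Z|/2}\ge e^{-(\vartheta+o(1))\ell}\ge\frac1j. \tag{17}$$

The overlap is at least as large for fewer than $n_j$ observations. For $n_{j-1}$ observations, the total variation distance between the two product laws is $O(\sqrt{n_{j-1}I})=o(1)$, again by (14).

Now draw independent uniform signs, and then draw the data from $f_\theta$. Fix $J\ge j_0$. For $j>J$, let $A_j$ be the event that the guesses at stages $J,\dots,j-1$ are all correct. It depends only on the first $n_{j-1}$ observations and the signs before stage $j$. Conditioning on all signs except $\theta_j$, we get, for large $j$,

$$
\begin{aligned}
P(A_j\setminus A_{j+1})&\ge\frac12E\int_{A_j}\min(f_+^{\otimes n_j},f_-^{\otimes n_j})\\
&\ge\frac1{2j}E\int_{A_j}\min(f_+^{\otimes n_{j-1}},f_-^{\otimes n_{j-1}})\ \ge\ \frac{P(A_j)-o(1)}{2j}.
\end{aligned}
$$

The second inequality uses $\min(xy,x'y')\ge\min(x,x')\min(y,y')$, together with (17) for the last $n_j-n_{j-1}$ observations.

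The left sides are summable and $P(A_j)$ decreases, so $P(A_j)\to0$. As $J$ was arbitrary, infinitely many guesses are wrong with probability one. By Fubini's theorem this holds $P_{f_\theta}$-almost surely for some $\theta$, and (16) completes the proof. ∎

**Proof of Theorem 3.** Write $V_i^D=E_i/\sum_jE_j$ with independent standard exponential variables $E_i$. Put $\xi_i=K(X_i/h)-hf_n(0)$ and

$$\hat v=\frac1m\sum_i\xi_i^2=\frac1m\sum_iK^2(X_i/h)-hf_n(0)^2.$$

Lemma 4, applied to $K^2$ and to $K$, gives

$$\limsup_n\sqrt{m/\ell}\ |\hat v-v(f)|=\Big(2a\int K^4\Big)^{1/2}\quad a.s. \tag{18}$$

We have $G_n^D(y)=P^*\{\sum_iE_i(\xi_i/\sqrt m-y/n)\le0\}$. This sum has conditional mean $-y$ and variance $\hat v+y^2/n$. For $|y|\le\log n$ its coefficients are $O(m^{-1/2})$, so the Berry–Esseen inequality [14, Chapter 5] gives

$$G_n^D(y)=\Phi(y/\sqrt{\hat v})+O(m^{-1/2}).$$

Monotonicity extends this uniformly to all $y$. For the bandwidth (1), $b(f)=O(\sqrt m\,h^2)=O(m^{-1/2})$. Hence also $G_{n,f}(y)=\Phi(y/\sqrt{v(f)})+O(m^{-1/2})$. Since $\max_z|z|\phi(z)=(2\pi e)^{-1/2}$,

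$$\|G_n^D-G_{n,f}\|_\infty=(1+o(1))\frac{|\hat v-v(f)|}{2aR\sqrt{2\pi e}}+O(m^{-1/2})\quad a.s.$$

The theorem follows from (18). ∎

## 4. Conclusions

Under (i)–(iii) and for regularly varying bandwidths, (3) is the optimal almost sure error over $\Sigma(\beta,L)$ for approximating the law of a kernel density estimator, and a random weighting scheme attains it. For kernels satisfying Cramér's condition, this improves the rate in [3] from at best $n^{-1/4}$ to $(\log\log n/n)^{2/5}$.

The scheme requires $\beta$ to be known, while a correct value of $L$ is needed only for the constant. The lower bound concerns the Taylor class $\Sigma(\beta,L)$, and the densities used to prove it are not smooth. The optimal constant for smaller classes, such as Hölder balls, is not determined here.
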